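# A Simplex-Based Algorithm for 0-1 Mixed Integer Programming with $O(m2^m\log\Delta)$ Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a pure cutting plane algorithm for bounded 0-1 mixed integer programs with integer data that needs $O(m\tau\log\Delta)$ cuts. Here $m$ is the number of 0-1 variables, $\Delta$ bounds the subdeterminants of the constraints and the objective, and $\tau\le 2^m$ counts the nodes of a branching tree. Each cut comes from one row of a suitably chosen optimal simplex tableau. It is a facet of the knapsack relaxation of that row, a variable fixing, or a weakening of one of these. The optimal value need not be an integer, and nothing is rounded. For cuts of this kind the factor $\log\Delta$ is necessary already when $m=1$, a case in which the finite algorithm of Richard, de Farias and Nemhauser can need $\sqrt\Delta$ cuts. A second algorithm never weakens a cut, but deletes cuts and rounds the objective bound. It runs in polynomial time for every fixed $m$.

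## 1 Introduction

The first finite cutting plane algorithms are due to Gomory [6,7], who read each cut from one row of an optimal simplex tableau. Richard, de Farias and Nemhauser [15] showed that, for 0-1 mixed integer programs, finiteness survives when Gomory's cuts are replaced by facets of the mixed 0-1 knapsack polytope defined by the row. Their algorithm scales the objective so that it is integer at the extreme points, rounds its value, and follows a lexicographic order. The bound given by this type of argument (see Nourie and Venta [13]) grows linearly with the range of the scaled objective. It is therefore exponential in the input length even with a single 0-1 variable, and Example 1 below shows that this behavior does occur.

Other work has strengthened finite convergence in several directions. Balas, Ceria and Cornuéjols [2] handle arbitrary objectives with cuts obtained from an auxiliary linear program. Lee and Wiegele [10] and Lee [9] give finite Gomory methods when the optimal value is an integer, and [9] dispenses with lexicographic pivoting. Dash [5] and Basu, Conforti, Di Summa and Jiang [3] convert a 0-1 branch-and-bound tree into a cutting plane proof of no greater size, but the cuts of a proof need not be related to the current optimal solutions. Bhardwaj and Narayanan [4] do cut off an optimal vertex at each step. For a fixed number of general integer variables, and an objective that involves only these variables, they use general split cuts, and their number is linear in the integrality gap. We know of no earlier algorithm based on rows of optimal tableaux whose number of cuts is polynomial in the input length for fixed $m$ and an arbitrary objective.

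In this paper we give such algorithms. The main one needs $O(m\tau\log\Delta)$ cuts. With a given branching rule, $\tau$ is at most the number of branch-and-bound nodes whose LP value is at least the optimal value. The tree only serves to select an optimal basis: the problem is never split, and every cut is globally valid. The central observation is that a cut from a well-chosen degenerate optimal basis performs one step of Newton's method. We analyze these steps with the product argument of Radzik [14]. The node cuts of Section 4 have the shape of the rotated inequalities of [3,5] and of the optimality cuts of Laporte and Louveaux [8]. Our task is to obtain them from optimal tableaux.

We now fix notation. Let $z=(x,y)$ and consider

$$\max\{cz \mid Az\le g,\ x\in\{0,1\}^m,\ y\in[0,1]^n\}, \tag{1}$$

where $m\ge1$ and $A,g,c$ are integer. Let $\omega$ be the optimal value, with $\omega=-\infty$ if (1) is infeasible. Put $C=\|c\|_1$ and $\ell=-C-1$. As in [10], we introduce a variable $x_0$ for the objective and maximize it over

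$$P=\{(x_0,z)\mid \ell\le x_0\le cz,\ Az\le g,\ 0\le z\le 1\}.$$

A point of $P$ is *feasible* if $x\in\{0,1\}^m$. We do not require $x_0$ to be integer. Let $\Delta\ge2$ be an integer upper bound on the absolute values of the subdeterminants of the constraint matrix of $P$. Hadamard's inequality provides one for which $\log\Delta$ is polynomial in the input length. Logarithms are in base 2.

In Section 2 we select the tableau rows, and in Section 3 we derive facets from them. Section 4 contains the main algorithm and Section 5 the algorithm without weakening. Section 6 gives the lower bound.

## 2 Selecting Rows of the Simplex Tableau

A *relaxation* consists of a system $Q$, formed by the inequalities of $P$ and some cuts, together with an *objective bound* $x_0\le K$. We call $K$ the *level* and write $s=K-x_0$. In all our cuts, written in $\le$ form, the coefficient of $x_0$ is nonnegative. Hence a point of $Q$ stays in $Q$ when $x_0$ is lowered to any value that is at least $\ell$.

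The slacks of the inequalities $0\le x_i\le1$ are 0-1 variables. Every other slack is treated as continuous and is bounded above by its maximum over the box $[\ell,C]\times[0,1]^{m+n}$. A *basis* is a set of $m+n+1$ linearly independent inequalities of the relaxation, whose slacks are the nonbasic variables. It is *optimal* if it is primal and dual feasible. A primal feasible basis in which $s$ is nonbasic is optimal, because its objective row is $x_0=K-s$.

Suppose that $x_k$ is fractional in an optimal basis, and let $w$ be $x_k$ or $1-x_k$. As in [15], we relax the tableau row of $w$ to a $\le$ inequality. Together with the bounds and the 0-1 restrictions, it defines a mixed 0-1 knapsack set $X$. Variables that vanish on all of $X$ are discarded. A *knapsack cut* is a facet of $\operatorname{conv}(X)$ violated by the basic solution, or the inequality $w\le0$ if $w$ itself vanishes on $X$. To *weaken* a cut is to add to it nonnegative multiples of the inequalities $0\le x_i\le 1$ and $x_0\le K$.

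*Example 1.* For an integer $N\ge2$, consider

$$\max\{Ny\mid x+y\le1,\ y\le Nx,\ x\in\{0,1\},\ y\in[0,1]\}.$$

We may take $\Delta=N^2$. The feasible solutions are $(0,0)$ and $(1,0)$. We run the algorithm of [15], in which $x_0=Ny$.

Suppose the current region is the triangle $0\le x_0\le\min\{N^2x,\ j(1-x)\}$ with $1\le j\le N$. Initially $j=N$. The LP value $j-j^2/(N^2+j)$ lies strictly between $j-1$ and $j$, so the algorithm adds $x_0\le j-1$. The lexicographic optimum then has $x=1/j$. If $j\ge2$, its row is $x-s/j+t/j=1/j$, where $t$ is the slack of $x_0\le j(1-x)$. The lifted cut is $x\le s/(j-1)$, that is, $x_0\le(j-1)(1-x)$. We are back in the same situation with $j-1$ in place of $j$. The algorithm therefore adds $2N-1=2\sqrt\Delta-1$ cuts. □

A *node* $u$ assigns values $u_i\in\{0,1\}$ to the indices in a set $I(u)\subseteq\{1,\dots,m\}$. The *root* has $I(u)=\emptyset$. For $i\in I(u)$, let $\xi_i^u=x_i$ if $u_i=0$ and $\xi^u_i=1-x_i$ otherwise. Define

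$$d_u=\sum_{i\in I(u)}\xi^u_i,\qquad F_u(Q,K)=\{(x_0,z)\in Q\mid x_0=K,\ d_u=0\}.$$

If $F_u(Q,K)$ is nonempty, it remains so at all lower levels down to $\ell$. Assigning one more variable $x_k$ gives the two *children* of $u$. For a child $v$ we write $\xi_v=\xi^v_k$, so that $d_v=d_u+\xi_v$. The functions $\xi_v$ of the two children sum to 1.

**Lemma 1.** *Let $K>\ell$ and $F_u(Q,K)\ne\emptyset$. Let $v$ be a child of $u$, and assume that $h=\min\{\xi_v\mid (x_0,z)\in F_u(Q,K)\}$ lies in $(0,1)$. Then the relaxation has an optimal basis in which the row of $w=1-\xi_v$ is*

$$w+\sum_{i\in I(u)}a_i\xi_i^u+\sum_j b_jt_j-\sigma s=1-h, \tag{2}$$

*where the $t_j$ are the other nonbasic slacks, $b_j\ge0$ and $\sigma\ge0$. Every point of $Q$ with $d_u=0$ satisfies*

$$\xi_v\ge h-\sigma(K-x_0). \tag{3}$$

*If $Q$ has integer data, and $\Delta_Q$ bounds its subdeterminants and the denominator of $K$, then $\Delta_Q^{-2}\le h\le1-\Delta_Q^{-2}$ and $|a_i|\le\Delta_Q$, and either $\sigma=0$ or $\Delta_Q^{-1}\le\sigma\le\Delta_Q$.*

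*Proof.* Fix $x_0=K$ and $x_i=u_i$ for $i\in I(u)$, and take an optimal basis for minimizing $\xi_v$ in the remaining variables. Its reduced costs are the $b_j$. Adjoining $s$ and the $\xi^u_i$ as nonbasic variables gives a feasible, and hence optimal, basis of the relaxation with row (2).

Row (2) is an identity between affine functions, and $t_j\ge0$ on $Q$. Thus (3) holds, also at points with $x_0>K$. Lowering $x_0$ slightly in the basic solution and applying (3) gives $\sigma\ge0$. The last statement follows from Cramer's rule. □

By (3), the basis describes a tangent at $K$ to the convex function that gives the least value of $\xi_v$ at each level. The root $K-h/\sigma$ of this tangent is the next Newton iterate. The following lemma adapts the argument of [14].

**Lemma 2.** *Fix $Q$, $u$ and $v$, where $Q$ has integer data and subdeterminants bounded by $\Delta_Q$. Suppose that Lemma 1 gives rows with parameters $h_j$ and $\sigma_j>0$ at levels $K_1>\dots>K_r$ whose denominators are at most $\Delta_Q$. If $\sigma_j(K_j-K_{j+1})\ge h_j/2$ for all $j<r$, then $r\le1+4\log\Delta_Q$.*

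*Proof.* Apply (3) for row $j+1$ to the basic solution of row $j$. This gives

$$h_j\ge h_{j+1}+\sigma_{j+1}(K_j-K_{j+1}),\qquad\text{so}\qquad \frac{h_{j+1}}{h_j}+\frac{\sigma_{j+1}}{2\sigma_j}\le1 .$$

Two nonnegative numbers with sum at most 1 have product at most $1/4$. Hence $h_{j+1}\sigma_{j+1}\le h_j\sigma_j/2$. All these products lie in $[\Delta_Q^{-3},\Delta_Q]$. □

## 3 Facets That Preserve the Newton Step

We need a facet in which the coefficient of $s$ is at most $\sigma/h$. The lifting order of [15] does not guarantee this, because it lifts 0-1 variables before $s$. We therefore lift $s$ first, which leads to different facets of the same polytope.

Let $X$ be defined by

$$w+\sum_{j\in J}a_j\xi_j+\sum_{j\in J'}b_jt_j-\sigma s\le1-h. \tag{4}$$

Here $w$ and the $\xi_j$ are 0-1 variables, the $t_j$ are bounded nonnegative continuous variables, and $s\in[0,U]$ with $U>0$. We assume $0<h<1$, $\sigma\ge0$ and $b_j\ge0$. Put $J^-=\{j\in J\mid a_j<0\}$ and $J^+=J\setminus J^-$.

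Once the variables that vanish on $X$ are discarded, $X$ is full-dimensional. The origin satisfies (4) strictly, so small positive multiples of the unit vectors of the continuous variables belong to $X$.

**Theorem 1.** *A knapsack cut for (4) of the form*

$$w+\sum_{j\in J}\alpha_j\xi_j\le\theta s \tag{5}$$

*can be computed in polynomial time, with $0\le\theta\le\sigma/h$, $\alpha_j\ge-1$ for $j\in J^-$, and $\alpha_j\ge0$ for $j\in J^+$.*

The basic solution has $w=1-h$ and all other variables equal to 0, so it violates any inequality (5). We prove the theorem in two cases.

### 3.1 The Case $\sigma U\ge h$

Here we use the continuous cover inequality of Marchand and Wolsey [11]. Since $s$ is bounded in our setting, we verify its properties.

Call $1-w$ an *item* of weight 1, and each $\xi_j$ with $j\in J^-$ an item of weight $|a_j|$. An item is *on* if it equals 1. It is *large* if its weight exceeds $h$ and *small* otherwise. There are $r\ge1$ large items. Let $A_i$ be the total weight of the $i$ heaviest ones, with $A_0=0$. For $a\ge0$ define

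$$\psi(a)=\min_{0\le i\le r}\{(i-1)h+(a+h-A_i)^+\},$$

so that $0\le\psi(a)\le a$. The cut is

$$hw+\sum_{j\in J^+}\psi(a_j)\xi_j\le\sigma s+\sum_{j\in J^-}\min\{|a_j|,h\}\,\xi_j. \tag{6}$$

After division by $h$ it has the form (5).

*Superadditivity.* Write $\psi(a+a')=(i-1)h+e$ with $e=(a+a'+h-A_i)^+$. We may take $i\ge1$. Let $j<i$ be the largest index with $A_j\le a$, and put $\beta=a+h-A_{j+1}$. Then $\psi(a)\le jh+\beta^+$. Note that $A_i-A_j\le A_{i-j}$.

- If $\beta\le0$, then $a'+h\le A_{i-j}+e$. Hence $\psi(a')\le(i-j-1)h+e$.
- If $\beta>0$, then $a'+h\le A_{i-j-1}+(e-\beta+h)$. The last term is nonnegative, since $\beta<h$ when $j+1<i$ and $\beta\le e$ when $j+1=i$. Hence $\psi(a')\le(i-j-1)h+e-\beta$.

In both cases $\psi(a)+\psi(a')\le\psi(a+a')$.

*Validity.* Take a point of $X$ and let $a=\sum_{J^+}a_j\xi_j$. By (4), the weight of the items that are on, plus $\sigma s$, is at least $a+h$. Suppose that $i$ large items are on. Then the weight of the small items that are on, plus $\sigma s$, is at least $(a+h-A_i)^+$. Therefore

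$$h(1-w)+\sum_{J^-}\min\{|a_j|,h\}\xi_j+\sigma s\ \ge\ h+\psi(a)\ \ge\ h+\sum_{J^+}\psi(a_j)\xi_j,$$

which is (6).

*Tight points.* The following points of $X$ satisfy (6) at equality, where unlisted variables are 0:

- the origin, and a small multiple of the unit vector of each $t_j$;
- the point $w=1$, $\sigma s=h$;
- for each $j\in J^-$, the point $w=\xi_j=1$, $\sigma s=(h-|a_j|)^+$.

For each $j\in J^+$ we construct one more tight point, with $\xi_j=1$ and the other variables of $J^+$ equal to 0. Let $i$ be the largest minimizer in the definition of $\psi(a_j)$, and let $e=(a_j+h-A_i)^+$. Turn on exactly the $i$ heaviest large items.

If $i<r$, then $e<h$, since otherwise $i+1$ would be a minimizer too. We set $\sigma s=e$. If $i=r$, then $e$ is at most $\sigma U$ plus the total weight of the small items, because $\xi_j$ does not vanish on $X$. Turn on small items one at a time while the uncovered part of $e$ exceeds $\sigma U$. Each has weight at most $h\le\sigma U$, so the uncovered part stays nonnegative. Assign what remains to $\sigma s$.

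These points are affinely independent, and there are as many of them as variables. Thus (6) is a facet.

### 3.2 The Case $\sigma U<h$

If $w$ vanishes on $X$, we return $w\le0$. Otherwise, consider the projection of $X$ onto the 0-1 variables. It is the knapsack set $Y$ given by $w+\sum_Ja_j\xi_j\le1-h+\sigma U$. Complement the variables of $J^-$. Then $J^-$ together with $w$ is a cover, while $J^-$ is not. This cover therefore contains a minimal cover $H$ that includes $w$.

Sequential lifting of the inequality of a minimal cover $H$ gives a facet of the 0-1 knapsack polytope. The lifting coefficients are integers between 0 and $|H|-1$ and can be computed in polynomial time; see [1,12,17]. The origin of the original variables belongs to $Y$ and is tight for the cover inequality. Hence the members of $J^-\setminus H$ receive coefficient 0, and the facet is

$$w+\sum_{j\in J^+}\alpha_j\xi_j\le\sum_{j\in H\cap J^-}\xi_j. \tag{7}$$

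The tight points of $Y$ extend to $X$ by setting $s=U$ and $t=0$. The origin remains tight when it is moved slightly along any continuous variable. So (7) is a facet of $\operatorname{conv}(X)$, with $\theta=0$. This proves Theorem 1. □

In a row of the form (2), the only 0-1 variables that can have negative coefficients are the $\xi_i^u$. Its knapsack cut can therefore be weakened to

$$1\le\xi_v+\frac{\sigma}{h}\,s+d_u. \tag{8}$$

## 4 An Algorithm with $O(m\tau\log\Delta)$ Cuts

Put $\varepsilon=\Delta^{-2}$, $R=2C+1$ and $\Gamma=4R/\varepsilon^2$. A *node cut* for $u$ with *value* $E\ge\ell$ is the inequality

$$x_0\le E+\Gamma d_u. \tag{9}$$

Between iterations, the relaxation consists of $P$, the objective bound, and node cuts with values below $K$. There is at most one for each node other than the root. A node that currently has such a cut is *closed*. Since $K-\ell\le R$, we have the following fact.

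(∗) A node cut for $u$ holds at every point with $x_0\le K$ and $d_u\ge\varepsilon^2/4$.

The algorithm is as follows.

**Step 0.** If $P$ is empty, stop. Otherwise set $K=\max\{x_0\mid(x_0,z)\in P\}$ and add the redundant inequality $x_0\le K$.

**Step 1.** If $K=\ell$, stop and report infeasibility. Otherwise descend from the root as follows.

- When a node $u$ is visited for the first time, choose a point of $F_u(P,K)$. If this point is feasible, return it and stop. If not, choose a variable $x_{k(u)}$ that is fractional at this point. It defines the children of $u$ from now on.
- If $u$ has a child $v$ that is not closed and has $F_v(P,K)\ne\emptyset$, move to $v$. Otherwise *treat* $u$ by Steps 2 and 3.

**Step 2.** For each child $v$ of $u$, take the row given by Lemma 3 below, with parameters $h_v,\sigma_v$. Let $E_v=\max\{\ell,\,K-h_v/\sigma_v\}$, with $E_v=\ell$ if $\sigma_v=0$. Let $E$ be the larger of these two numbers and put $\delta=K-E>0$. Let $z^u$ be the midpoint of two points of $F_u(P,K)$ that minimize and maximize $x_{k(u)}$. For each child $v$, weaken the knapsack cut of its row to

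$$\delta\le s+\frac{\delta}{\xi_v(z^u)}\,\xi_v+\Gamma d_u, \tag{10}$$

and add (10) to the relaxation.

**Step 3.** Add the knapsack cut given by Lemma 4 below, which is (9). Remove the two inequalities (10), which it implies. If $u$ is the root, then (9) reads $x_0\le E$. In this case set $K=E$, and remove the old objective bound and the node cuts with value at least $K$, all of which are now redundant. Return to Step 1.

We will check that every level has denominator at most $\Delta$. This holds in Step 0, and we assume it inductively.

Let $u$ be a visited node that has children. The fractional point chosen at its first visit, with $x_0$ lowered, lies in $F_u(P,K)$ at all later levels. The vertices of $F_u(P,K)$ have denominators at most $\Delta^2$. Hence, for each child $v$,

$$\max\{\xi_v\mid (x_0,z)\in F_u(P,K)\}\ge\varepsilon\qquad\text{and}\qquad\xi_v(z^u)\ge\varepsilon/2. \tag{11}$$

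When $u$ is treated, neither $u$ nor any of its ancestors is closed. A node that is neither an ancestor nor a descendant of $u$ disagrees with $u$ on some variable, so by (∗) its cut holds on $F_u(P,K)$. To show that a point of $F_u(P,K)$ lies in the relaxation, it is thus enough to check the cuts of the proper descendants of $u$.

**Lemma 3.** *In Step 2, for each child $v$, the current relaxation has an optimal basis with a row of the form (2). If $v$ is not closed, it is the row of Lemma 1 for $Q=P$. If $v$ is closed, then $E_v$ equals the value of its node cut. In both cases the knapsack cut can be weakened to (10).*

*Proof.* Suppose that $v$ is not closed. Then $F_v(P,K)=\emptyset$ by Step 1, so the minimum $h$ of $\xi_v$ over $F_u(P,K)$ is positive. By (11), applied to the other child, $h<1$. Apply Lemma 1 to $P$. Its basic solution has $x_{k(u)}\in[\varepsilon,1-\varepsilon]$, so by (∗) it satisfies the cuts of all proper descendants of $u$. The basis is therefore optimal for the current relaxation.

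Now suppose that $v$ is closed, with value $E'$, and put $\eta=(K-E')/\Gamma\in(0,\varepsilon^2/4]$. The node $v$ has been visited, so $z^v\in F_v(P,K)$ is defined. By (11), there is a point $z'\in F_u(P,K)$ with $\xi_v(z')\ge\varepsilon$. Let

$$\hat z=(1-\lambda)z^v+\lambda z',\qquad \lambda=\eta/\xi_v(z')\le\varepsilon/4 .$$

At $\hat z$ we have $\xi_v=\eta$, so the cut of $v$ is tight. By (11) for $v$, we also have $x_{k(v)}\in[\varepsilon/4,1-\varepsilon/4]$, so the cuts of the proper descendants of $v$ hold by (∗). The cuts of the other child of $u$ and of its descendants hold because $1-\eta\ge\varepsilon^2/4$.

Let $t$ be the slack of the cut of $v$. We have shown that the face of the relaxation on which $s$, $t$ and all the $\xi^u_i$ vanish is nonempty. These inequalities are linearly independent, so they extend to a feasible basis at a vertex of this face. This basis is optimal. Since $t=s+\Gamma(d_u+\xi_v-\eta)$, the row of $w=1-\xi_v$ is

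$$w-d_u+t/\Gamma-s/\Gamma=1-\eta .$$

It has the form (2), with $h_v/\sigma_v=\Gamma\eta=K-E'$.

Finally, in both cases $\delta\sigma_v/h_v\le1$ and $\delta\le\Gamma$. Multiplying (8) by $\delta$ and increasing coefficients gives (10). □

If $v$ is not closed and $\sigma_v>0$, replace $x_0=K$ by $\xi_v=0$ in its basis. We obtain a nonsingular system of constraints of $P$ whose solution has $x_0=K-h_v/\sigma_v$. So this number has denominator at most $\Delta$. Every value of a node cut is such a number, or $\ell$, or an earlier value. Each new level is the value of a cut for the root, which completes the induction on denominators.

**Lemma 4.** *After Step 2, inequality (9) is the knapsack cut of a row of an optimal tableau.*

*Proof.* Let $k=k(u)$ and let $f=x_k(z^u)$. The slacks of the two inequalities (10) are

$$t_0=s-\delta+\frac{\delta}{f}x_k+\Gamma d_u,\qquad t_1=s-\delta+\frac{\delta}{1-f}(1-x_k)+\Gamma d_u .$$

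With $\sigma=f(1-f)/\delta$, they satisfy

$$ft_0+(1-f)t_1=s+\Gamma d_u,\qquad x_k+\sigma t_1-\sigma t_0=f. \tag{12}$$

By (11) and (∗), the point $z^u$ lies in the relaxation. At this point $s=d_u=t_0=t_1=0$.

Suppose that $u$ is not the root. Take $s$, $t_0$, $t_1$ and all but one of the $\xi^u_i$. By (12), the linear parts of these $|I(u)|+2$ functions span $x_0$, $x_k$ and the $x_i$ with $i\in I(u)$, so they are independent. They vanish at $z^u$ and thus extend to a feasible basis, which is optimal.

If $u$ is the root, extend $t_0,t_1$ to a feasible basis. Its objective row is $x_0=K-ft_0-(1-f)t_1$, so it is optimal too.

In both cases the row of $x_k$ is the second equation of (12). Apply Theorem 1 with $h=1-f$ and with $t_0$ in the role of $s$. The upper bound on $t_0$ is at least $K-\ell-\delta+\delta/f\ge\delta/f=h/\sigma$, so Section 3.1 applies. The facet (6) is $(1-f)x_k\le\sigma t_0$. This is $\delta\le s+\Gamma d_u$, which is (9). □

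Let $\tau$ be the number of nodes that the algorithm visits.

**Theorem 2.** *The algorithm solves Problem (1), or detects that it is infeasible, after at most $12\,m\tau\log\Delta$ treatments, where $\tau\le2^m$. Each treatment adds two weakened knapsack cuts and one knapsack cut, each derived from a row of an optimal tableau of the current relaxation. Only redundant inequalities are removed. If the choices in Step 1 take polynomial time, the running time is $\tau$ times a polynomial in the input length.*

*Proof.* By Lemmas 3 and 4, the cuts are of the stated kind. They hold at all feasible points, so $K\ge\omega$ throughout. If $K=\ell$, the problem is infeasible, because a feasible problem has $\omega\ge-C>\ell$. A feasible point found in Step 1 has $cz\ge K\ge\omega$ and is therefore optimal. At most $2^m-1$ visited nodes receive children, and at most one does not. Hence $\tau\le2^m$.

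We now count treatments. Suppose that a treatment of $u$ produces the value $E$. Then $u$ is not treated again until the level is at most $E$, and its next value is below that level. In particular,

(∗∗) the successive values produced by a node are strictly decreasing.

Call a row of Step 2 *decisive for $v$* if the child $v$ is not closed and $E_v=E$. Let $K_1>K_2>\cdots$ be the levels of the rows that are decisive for a fixed node $v$. Each of them gives the parent of $v$ a cut with value $E_v$. For every such row except the last, we therefore have

$$\ell<K_{j+1}\le\max\{\ell,\,K_j-h_j/\sigma_j\}.$$

Thus $\sigma_j>0$ and $\sigma_j(K_j-K_{j+1})\ge h_j$. All these rows come from Lemma 1 with $Q=P$. By Lemma 2, at most $2+4\log\Delta\le6\log\Delta$ rows are decisive for $v$.

The value produced by a treatment of $u$ comes either from a decisive row of a child or from the cut of a closed child. By induction on time, it is the number $E_v$ of a decisive row of some proper descendant $v$ of $u$. By (∗∗), different treatments of $u$ correspond to different rows. There are at most $2\tau$ nodes other than the root, and each has at most $m$ proper ancestors. The total number of treatments is thus at most $2\tau\cdot m\cdot6\log\Delta$.

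The row for a closed child and the row of Lemma 4 are known explicitly, so their bases need not be computed. Each iteration therefore solves only $O(m)$ linear programs, over sets $F_u(P,K)$. All levels and coefficients have polynomial length. □

We can make the choices of Step 1 with any branching rule that branches on a variable that is fractional in an optimal solution of the node LP. Indeed, a visited node has LP value at least $K\ge\omega$, and its optimal solution lies in $F_u(P,K)$ once $x_0$ is lowered to $K$. Then $\tau$ is at most the number of nodes in the tree of that rule whose LP is feasible with value at least $\omega$. Apart from ties with $\omega$, these are nodes that no incumbent allows branch-and-bound to prune.

*Example 1 (continued).* Step 0 gives $K=N^2/(N+1)$. At the root, the inequalities (3) for the two children are $x\ge x_0/N^2$ and $1-x\ge x_0/N$. Both give $E_v=0$. A single treatment produces $x_0\le0$, and the next descent finds an optimal solution. □

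## 5 A Polynomial Algorithm for Fixed $m$ without Weakening

We now use every knapsack cut exactly as Theorem 1 returns it. In exchange, we delete cuts and round the objective bound.

Let $\lfloor q\rfloor_\Delta$ be the largest rational number that is at most $q$ and has denominator at most $\Delta$. It can be computed in polynomial time by continued fractions (see [16, Chapter 6]). If the problem is feasible, $\omega$ is a coordinate of a vertex of $P$. Hence $x_0\le\lfloor q\rfloor_\Delta$ is valid whenever $q$ is the value of a relaxation. If $\omega$ is known to be an integer, as in [15], ordinary rounding can be used instead.

In this section a node of *depth* $k$ assigns $x_1,\dots,x_k$. We start with $Q=P$ and $K=C$ and call Solve($m$). The level $K$ is a global variable.

**Solve(0).** Compute the value $q$ of the current relaxation. If the relaxation is empty or $\lfloor q\rfloor_\Delta\le\ell$, stop and report infeasibility. Otherwise set $K=\lfloor q\rfloor_\Delta$.

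**Solve($k$), $k\ge1$.** Let $Q$ be the system on entry. While $F_v(Q,K)=\emptyset$ for every node $v$ of depth $k$, perform the following *pass*.

1. For each node $u$ of depth $k-1$ with $F_u(Q,K)\neq\emptyset$, and for both of its children, compute the row of Lemma 1 and its knapsack cut. Add all these cuts.
2. Call Solve($k-1$).
3. Delete the cuts added in 1, keeping the current objective bound.

Lemma 1 applies because both children of $u$ have empty sets $F_v(Q,K)$, so that $0<h<1$.

**Theorem 3.** *This algorithm solves Problem (1), or detects that it is infeasible, with at most $(m+1)^{O(m^2)}(\log\Delta)^m$ cuts. Each is a rounded objective bound or an unweakened knapsack cut from a row of an optimal tableau. For fixed $m$, the running time is polynomial in the input length.*

*Proof.* All cuts are valid and $K$ never increases. When Solve($k$) returns, the system is again $Q$, and $F_v(Q,K)\ne\emptyset$ for some node $v$ of depth $k$. For $k=m$ this gives a feasible point with $cz\ge K\ge\omega$, which is optimal.

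We first bound the data. Put $\Delta_m=\max\{\Delta,m+1\}$ and $\Delta_{k-1}=\Delta_k^{3m+4}$. We claim that the system $Q$ of Solve($k$) can be written with integer data and subdeterminants bounded by $\Delta_k$. This is true for $k=m$, so assume it for $k$.

Multiply a cut (6) by the absolute value of the basis determinant and by the denominator of $K$. Its data become integer. Its coefficients are at most $\Delta_k^2$ in absolute value, because $h\le1$ and $\psi(a_j)\le a_j$. A cut (7) already has integer coefficients of absolute value at most $m$.

The new cuts involve only $x_0,\dots,x_m$, so a nonsingular submatrix contains at most $m+1$ of them. Laplace expansion along these rows bounds its determinant by

$$\big((m+1)\Delta_k^2\big)^{m+1}\Delta_k\le\Delta_{k-1}.$$

This proves the claim.

Next we bound the number of passes in one call of Solve($k$). Consider a completed pass that starts at level $K$ and ends at level $K'$. When Solve($k-1$) returns, some node $u$ of depth $k-1$ has a point in $F_u(Q,K')$ that satisfies the cuts of the pass. There are two possibilities.

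- The set $F_u(Q,K)$ was empty. Since $F_u(Q,\cdot)$ is nonempty from now on, this happens at most once for each $u$.
- Cuts were added for both children $v,v'$ of $u$. Summing their inequalities (8) at this point gives $1\le(\sigma_v/h_v+\sigma_{v'}/h_{v'})(K-K')$. One child, say $v$, therefore has $\sigma_v(K-K')\ge h_v/2$. Later passes start at levels at most $K'$, so by Lemma 2 this happens at most $1+4\log\Delta_k$ times for each $v$.

A call thus completes at most $2^{k-1}+2^k(1+4\log\Delta_k)$ passes. It may start one more, during which infeasibility is reported. Altogether it makes at most $7\cdot2^k\log\Delta_k$ passes, each of which adds at most $2^k$ cuts.

Since $\log\Delta_k=(3m+4)^{m-k}\log\Delta_m$, multiplying over $k$ gives the stated bound. A relaxation contains fewer than $2^{m+1}$ knapsack cuts. For fixed $m$, each of them has polynomial length. □

The proofs use few properties of the facets, and they also cover Gomory's cuts.

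**Corollary 1.** *Theorems 2 and 3 remain true when Gomory mixed integer cuts replace the knapsack cuts.*

*Proof.* Modulo the row equation, the Gomory mixed integer cut is the mixed integer rounding inequality of (4); see [12]. It is (5) with $\theta=\sigma/h$ and

$$\alpha_j=\lfloor a_j\rfloor+\big(a_j-\lfloor a_j\rfloor-1+h\big)^+/h .$$

We have $|\alpha_j|\le|a_j|/h$, and $\alpha_j\ge0$ when $a_j\ge0$. So (8) still holds on $d_u=0$, and the cut multiplied by $h$ obeys the same integrality and size bounds as (6). This is all that Theorem 3 uses.

In Lemma 3, we have $|\alpha_i|\le\Delta^3$ for a child that is not closed and $\alpha_i=-1$ for a closed child. Since $\delta\Delta^3\le\Gamma$, the cut can still be weakened to (10). In Lemma 4 the two cuts coincide. □

## 6 A Lower Bound

We finally show that the factor $\log\Delta$ comes from the use of optimal tableaux and not from our algorithm. Consider any method that works in *rounds*. In a round it may delete cuts, and it may add any number of inequalities of two types.

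(i) A bound $x_0\le K$ with $K\ge\lfloor q\rfloor$, where $q$ is the current LP value.

(ii) An inequality that is valid for the points of the box $[\ell,C]\times[0,1]^{m+n}$ that have $x\in\{0,1\}^m$, satisfy the current cuts, and satisfy every inequality of $P$ that is tight at some current optimal solution.

Type (ii) includes knapsack cuts, Gomory mixed integer cuts and their weakenings. It also includes cuts derived from several rows of an optimal tableau.

**Theorem 4.** *For every $N\ge2$ there is an instance with $m=n=1$ and $\log\Delta=O(N)$ on which every such method needs at least $N/2$ rounds to lower the LP value to $\omega$.*

*Proof.* Maximize $Ny$ subject to

$$2^j(1+Ny-j)\le2^{N+1}x,\qquad 2^j(1+Ny-j)\le2^{N+1}(1-x),\qquad j=1,\dots,N-1 .$$

The matrix of $P$ has three columns and entries of length $O(N)$, so we may take $\log\Delta=O(N)$. For $x\in\{0,1\}$ the constraints with $j=1$ force $y=0$, and $y=0$ is feasible. Hence $\omega=0$.

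We record two facts. First, $(t,1/2,t/N)\in P$ for $0\le t\le N$, because $1+N-j\le2^{N-j}$. Second, a constraint of index $j$ can be tight at a point of $P$ only if $Ny\le j+1$. This is clear for $j=N-1$. For smaller $j$, the left-hand side of index $j+1$ exceeds that of index $j$ by $2^j(Ny-j-1)$.

We claim that after $i\le N/2$ rounds all cuts hold at the points $(t,0,t/N)$ and $(t,1,t/N)$ with $0\le t\le N-2i$. This is true for $i=0$. Assume it for $i$, and put $a=N-2i$.

By convexity, $(a,1/2,a/N)$ lies in the relaxation, so $q\ge a$. Bounds of type (i) therefore hold at all these points. Every optimal solution has $Ny\ge a$, so a constraint that is tight at it has index $j\ge a-1$. For $t\le a-2$, the left-hand side of such a constraint is nonpositive. The points with $0\le t\le a-2$ thus satisfy it, and they satisfy the bounds and $x_0\le Ny$ as well. Hence they satisfy every new inequality of type (ii), which proves the claim.

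The LP value after $i<N/2$ rounds is therefore at least $N-2i>0$. □

## 7 Conclusions

Cuts from single rows of optimal tableaux solve 0-1 mixed integer programs within a polynomial factor of the size of a branch-and-bound tree, counted as in Section 4. For one 0-1 variable, the worst-case number of such cuts is $\Theta(\log\Delta)$.

Both algorithms depend on choosing among degenerate optimal bases, so the bounds do not apply to an arbitrary basis returned by an LP solver. The constant $\Gamma$ is large, and we make no claim about numerical performance. Theorem 2 weakens two of every three cuts, while Theorem 3 weakens none but has an exponent that grows with $m$. We do not know whether $2^{O(m)}$ times a polynomial number of unweakened knapsack cuts always suffices.
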